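# DIMENSION-FREE LAG SELECTION IN NONLINEAR AUTOREGRESSIONS WITH A NEAR UNIT ROOT

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Cross-validation selects the lags of a nonlinear autoregression by smoothing over every subset of lags, so that dimension is paid for both in observations and in computing time. We show that both costs can be avoided for persistent series of the form $Y_t=Y_{t-1}+\delta b(Y_{t-1},\ldots,Y_{t-q})+\sqrt\delta\,e_t$, with $\delta$ small and known. The errors are i.i.d. with unit variance and exponential tails. The unknown drift $b$ has summable bounds on its first two derivatives and is at most of logarithmic size along the path. It may depend on all $q\le T/2$ lags, where $T$ is the sample size. In $O(Tq)$ operations we estimate the strength and the nonlinearity of every lag $j\ge2$ with error $\max\{(T\delta^3)^{-1/6},\delta^{1/8}\}$, up to logarithms. This selects the linear and the nonparametric lags whose effects exceed that level. For $q\ge1/\delta$ and $T\le\delta^{-9/2}$ the rate for the strengths is minimax up to logarithms, although $b$ itself cannot be estimated faster than logarithmically.

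*Key words and phrases:* Curse of dimensionality, exchangeable pair, lag selection, minimax rate, nonlinear time series, partially linear model.

## 1. Introduction

The first decisions in building a nonlinear time series model are which lags to use and which of them may be treated linearly. Consistent nonparametric lag selection by cross-validation goes back to Cheng and Tong (1992) and Yao and Tong (1994); see also Tjøstheim and Auestad (1994). Gao and Tong (2002, 2004) treated partially linear models, choosing the linear and the nonparametric regressors together. Their aim was to escape the curse of dimensionality, and they noted the computing expense of their procedure.

These methods judge a set of lags by fitting a regression surface on it. They therefore inherit the slow rates of multivariate smoothing, and a full search visits exponentially many sets. Their theory keeps the number of candidates fixed. Cheng and Tong (1994) argued that determining the order should need far fewer data than reconstructing the map. For nonparametric regression without serial dependence, however, Comminges and Dalalyan (2012) proved that consistent selection needs a sample size exponential in the number of relevant variables.

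This paper shows that persistence changes the answer. We consider

$$Y_t=Y_{t-1}+\delta\,b(X_t)+\sqrt\delta\,e_t,\qquad X_t=(Y_{t-1},\ldots,Y_{t-q})^\tau,\qquad 1\le t\le T, \tag{1.1}$$

where $0<\delta\le1$ is known, $2\le q\le T/2$, and $b$ is unknown. For small $\delta$ this is a nonlinear autoregression with a near unit root. It is also the Euler form of a stochastic delay equation. The partially linear case is

$$b(x)=\sum_{j\in A}\beta_jx_j+\phi(x_1,x_D), \tag{1.2}$$

with disjoint sets $A,D\subseteq\{2,\ldots,q\}$. The first lag is always in the model and is not subject to selection.

The assumptions, listed in Appendix A, are that the errors are i.i.d. with unit variance and exponential tails, that the first two derivatives of $b$ have summable bounds, and that $b(X_t)=O(\log T)$ along the path. We do not assume sparsity, stationarity, mixing or an error density. Under these assumptions we obtain the following results.

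(i) One statistic per lag estimates the strength and the nonlinearity of that lag at the rate

$$\rho=\max\{(T\delta^3)^{-1/6},\ \delta^{1/8}\}, \tag{1.3}$$

up to logarithms. The number of relevant lags does not enter the exponents, and no subsets are searched.

(ii) For small $\delta$, $q\ge1/\delta$ and $T\le\delta^{-9/2}$, neither term of (1.3) can be improved for the strengths by more than logarithms. The second term has a concrete cause: at that level, one significant lag can be imitated by many insignificant ones.

(iii) In the same range the drift cannot be estimated faster than logarithmically. If $\delta$ is fixed and $q$ exceeds a multiple of $\log T$, the same holds for the strengths. The gain in (i) is thus specific to selection and is due to persistence.

The closest precedents are in learning theory, where temporally correlated samples are known to remove computational barriers. See Bshouty, Mossel, O'Donnell and Servedio (2005), Gaitonde, Moitra and Mossel (2024), and Cornacchia, Mikulincer and Mossel (2026). In those papers the inputs are discrete and change one coordinate at a time. In (1.1) all regressors move at every step, they are shifts of one series, and the response feeds back into them.

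For continuous time, Bento, Ibrahimi and Montanari (2010) recover the support of a linear drift, and Küchler and Kutoyants (2000) estimate the delay of a linear equation. Boussard, Debouchage and Saulus (2026) give identifiability guarantees for nonlinear delayed systems, using ergodicity and mixing for their finite-sample result. We know of no earlier rate for nonparametric lag selection that is polynomial when the number of relevant lags is unrestricted.

Several ingredients are borrowed. Viewing a nonlinear model as a linear one with moving coefficients is due to Priestley (1980). Locating a lag by the covariation of increments is the idea of Hoffmann, Rosenbaum and Yoshida (2013). The upper bound uses exchangeable pairs (Stein 1986) and a discrete form of the inequality of Young (1936). The lower bounds use random-sign priors (Ingster and Suslina 2003) and the innovation representation of filtering theory (Liptser and Shiryaev 2001).

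Section 2 gives the criterion and the results, Section 3 two examples, and Section 4 a discussion. The assumptions and proofs are in Appendices A–C.

## 2. A selection criterion based on local covariances

Write $\partial_jb$ for the partial derivative of $b$ in its $j$th argument. For $2\le j\le q$, define the *strength* $\theta_j\ge0$ and the *nonlinearity* $v_j\ge0$ of lag $j$ by

$$\theta_j^2=\frac1{T-q}\sum_{t=q+1}^T\{\partial_jb(X_t)\}^2,\qquad v_j^2=\theta_j^2-\Big\{\frac1{T-q}\sum_{t=q+1}^T\partial_jb(X_t)\Big\}^2 .$$

These are averages along the observed path, so they make sense without stationarity. In model (1.2) there are three cases:

- **Case I:** if $j\notin A\cup D$, then $\theta_j=v_j=0$.
- **Case II:** if $j\in A$, then $\theta_j=|\beta_j|$ and $v_j=0$.
- **Case III:** if $j\in D$, then $v_j$ measures the departure from linearity, including interactions with other lags.

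### 2.1. The criterion and its accuracy

Let $\xi_t=(Y_t-Y_{t-1})/\sqrt\delta$. Differencing (1.1) suggests

$$\xi_t-\xi_{t-1}\approx\delta\sum_{i=1}^q\partial_ib(X_t)\,\xi_{t-i}+e_t-e_{t-1}.$$

The regressors here are nearly orthonormal and the coefficients move slowly. We therefore localise in time, which has one dimension whatever the value of $q$. Put

$$m=\lceil\rho^2/\delta\rceil,\quad n=\Big\lfloor\frac{T-q}{m+1}\Big\rfloor,\quad t_l=q+(l-1)(m+1),\quad I_l=\{t_l+2,\ldots,t_{l+1}\},$$

and define the local covariances

$$B_{lj}=\frac1m\sum_{t\in I_l}(\xi_t-\xi_{t-1})\,\xi_{t-j},\qquad 1\le l\le n. \tag{2.1}$$

Each $B_{lj}$ is almost entirely noise, since its signal is of order $\delta$ and its standard deviation of order $m^{-1/2}$. Averaging over $l$ loses any slope that has mean zero. We instead multiply the covariances of nearby blocks. Let $p_j=3$ if $j\le2m+1$ and $p_j=1$ otherwise, and set

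$$\Gamma_j=\frac1n\sum_{l=1}^{n-p_j}B_{lj}B_{l+p_j,j},\qquad \bar B_j=\frac1n\sum_{l=1}^nB_{lj},$$

$$\hat\theta_j=\delta^{-1}\sqrt{(\Gamma_j)_+},\qquad \hat v_j=\delta^{-1}\sqrt{(\Gamma_j-\bar B_j^2)_+}. \tag{2.2}$$

Computing these for all $j$ takes $O(Tq)$ arithmetic operations.

In the first theorem, $K$ is the tail constant of the errors and $L$ is the bound on the drift and its derivatives in Appendix A.

THEOREM 2.1. *Let Assumptions A.1–A.3 hold, and let $\rho\le1/(5\sqrt L)$. There are an absolute constant $\kappa$ and a constant $C$ depending only on $K$ such that, with probability at least $1-2/T$,*

$$\max_{2\le j\le q}\big(|\hat\theta_j-\theta_j|+|\hat v_j-v_j|\big)\le r_T:=C(L\log T)^\kappa\rho .$$

For a threshold $\lambda>0$, select

$$\hat D=\{j:\hat v_j>\lambda\},\qquad \hat A=\{j\notin\hat D:\hat\theta_j>\lambda\}.$$

COROLLARY 2.1. *Let the conditions of Theorem 2.1 hold for model (1.2), and let $\lambda\ge r_T$. On an event of probability at least $1-2/T$ we have $\hat D\subseteq D$ and $\hat A\subseteq A\cup D$. On the same event, $(\hat A,\hat D)=(A,D)$ whenever $|\beta_j|>2\lambda$ for all $j\in A$ and $v_j>2\lambda$ for all $j\in D$.*

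The proofs are in Appendix B.

REMARK 2.1. Suppose that $b$ depends on $k$ lags, and that $b$ and its first and second partial derivatives are bounded by one. Then we may take $L=k^2$. For a fixed $\lambda$, the corollary applies once $1/\delta$ and $T\delta^3$ exceed a fixed polynomial in $k$ and $\log T$. The lags may be adjacent or far apart.

REMARK 2.2. The main difficulty is feedback. The noise of one block affects the signal of the next, and a direct bound on their covariance exceeds the quantity being estimated. We control the covariance by interchanging two consecutive errors. This preserves the law of the data and, to leading order, moves only one point of the path. The gap $p_j$ ensures that the interchanged errors are not themselves regressors in the later block.

### 2.2. Optimality of the criterion

Let $\mathcal P$ be the set of all models (1.1) satisfying Assumptions A.1–A.3, for given $T,q,\delta$, $K\ge2$ and $L\ge1$. The infima below are over all estimators based on $Y_{1-q},\ldots,Y_T$, with no limit on computation. The constants $c,C,\delta_0>0$ in the next two theorems are absolute.

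THEOREM 2.2. *Let $\delta\le\delta_0$, $1/\delta\le q\le T/2$ and $T\le\delta^{-9/2}$. Put $r_*=c\min(1,\rho)(\log T)^{-10}$. Then*

$$\inf_{\tilde\theta}\sup_{P\in\mathcal P}P\Big(\max_{2\le j\le q}|\tilde\theta_j-\theta_j|\ge r_*\Big)\ge\frac14 .$$

*If moreover $T\le\delta^{-15/4}$, no selection rule has both of the following properties: it selects no lag $j\ge2$ with probability at least $3/4$ when $b=0$; and it selects every lag with $\theta_j\ge r_*$ with probability at least $3/4$ under every $P\in\mathcal P$.*

For fixed $K$ and $L$, the minimax rate in this range is therefore $\min(1,\rho)$ up to logarithms. (When $\rho>1/(5\sqrt L)$ the estimator zero suffices, since $\theta_j\le L$.) The rate has an elbow at $T=\delta^{-15/4}$.

THEOREM 2.3. (i) *Under the conditions of Theorem 2.2,*

$$\inf_{\tilde b}\sup_{P\in\mathcal P}E\,\frac1T\sum_{t=1}^T\{\tilde b(X_t)-b(X_t)\}^2\ge c(\log T)^{-24}.$$

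(ii) *For every $0<\delta\le1$ and $C\log T\le q\le T/2$,*

$$\inf_{\tilde\theta_2}\sup_{P\in\mathcal P}P\big(|\tilde\theta_2-\theta_2|\ge c\sqrt\delta\,(\log T)^{-7}\big)\ge\frac14 .$$

The proofs are in Appendix C. They use only Gaussian errors, so knowing the error distribution to be Gaussian does not help.

## 3. Examples

EXAMPLE 3.1. Let the errors be standard normal, and let

$$b(x)=\cos\Big(\sum_{j\in D}x_j\Big),\qquad D\subseteq\{2,\ldots,q\},\quad |D|=k\ge1.$$

This is a continuous analogue of a parity function. The assumptions hold with $L=k^2$. We check that the lags in $D$ have nonlinearity bounded away from zero.

Put $W_t=\sum_{j\in D}Y_{t-j}$, $j_1=\min D$ and $M=\lceil1/\delta\rceil$. For $t\ge q+M$, condition on the data up to time $t-j_1-M$. If the drift were removed for the next $M$ steps, $W_t$ would be normal with variance at least one. The likelihood ratio for removing it has second moment at most $\exp(M\delta)\le\exp(2)$. By the Cauchy–Schwarz inequality, each of the events $\{\sin W_t>1/2\}$ and $\{\sin W_t<-1/2\}$ has conditional probability at least an absolute constant.

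Azuma's inequality, applied in each residue class modulo $M$, shows that each event occupies a fixed positive fraction of the times $q<t\le T$. This holds with probability at least $1-1/T$ once $T\delta\ge C\log T$. Then $v_j\ge c_1$ for all $j\in D$, with $c_1>0$ absolute.

Take $\lambda=c_1/3$. If $1/\delta$ and $T\delta^3$ exceed a fixed polynomial in $k$ and $\log T$, Corollary 2.1 gives $(\hat A,\hat D)=(\emptyset,D)$ with probability at least $1-3/T$.

EXAMPLE 3.2. Let the initial values be bounded, and let

$$b(x)=-x_1+\beta x_i+\phi\Big(x_j,\sum_{r=1}^q\pi_rx_r\Big),$$

where $|\beta|\le1/2$, $\sum_r|\pi_r|\le1$, and $\phi$ and its first two derivatives are bounded. A linear lag and a nonlinear lag are here combined with a moving average, and all $q$ lags may be relevant. Assumption A.2 holds with $L$ independent of $q$, and Assumption A.3 follows from Remark A.1. Theorem 2.1 therefore measures every lag $2,\ldots,q$ at the rate (1.3), up to logarithms, without using the form of $b$.

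## 4. Discussion

In model (1.1), the relevance of the lags can be measured at a polynomial rate even when the regression surface cannot. The criterion could be used before the procedure of Gao and Tong (2002), so that smoothing is attempted only on the lags that survive. It does not replace their results, which allow exogenous regressors and do not need persistence.

The bound of Theorem 2.1 is informative only for small $\delta$. We have not optimised $C$ or $\kappa$, and we make no claim about moderate samples. The interchange argument uses i.i.d. errors and does not cover conditional heteroscedasticity. For sample sizes above $\delta^{-9/2}$ but polynomial in $1/\delta$, our results only place the minimax rate between $\delta^{1/2}$ and $\delta^{1/8}$, up to logarithms.

## APPENDIX A

Let $K\ge2$ and $L\ge1$.

ASSUMPTION A.1. The errors $e_1,\ldots,e_T$ are i.i.d. and independent of $X_1$, with $Ee_t=0$, $Ee_t^2=1$ and $E\exp(|e_t|/K)\le2$.

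ASSUMPTION A.2. The function $b$ is continuously differentiable. There are $w_1,\ldots,w_q\ge0$ with $\sum_iw_i\le L$ such that, for all $i,x,x'$,

$$|\partial_ib(x)|\le w_i,\qquad |\partial_ib(x)-\partial_ib(x')|\le w_i\|x-x'\|_\infty .$$

ASSUMPTION A.3. $P\{\max_{1\le t\le T}|b(X_t)|>L\log T\}\le1/T$.

REMARK A.1. Assumption A.3 is automatic if $|b|\le L$. It also holds, for $L$ large enough, if $b(x)=-x_1+\sum_j\beta_jx_j+\phi(x)$ with $\sum_j|\beta_j|\le1/2$ and with $\phi$ and $X_1$ bounded. Indeed, put $Z_t=\sqrt\delta\sum_{r=1}^t(1-\delta)^{t-r}e_r$. Iterating (1.1) gives

$$\max_t|Y_t|\le2\big(\|X_1\|_\infty+\sup|\phi|+\max_t|Z_t|\big),$$

and Bernstein's inequality bounds the last term by $C\log T$ with probability at least $1-1/T$.

## APPENDIX B

This appendix proves Theorem 2.1 and Corollary 2.1. We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le C(L\log T)^\kappa y$, with $C$ depending only on $K$ and $\kappa$ absolute. Each use of Hoeffding's or Azuma's inequality is made with failure probability $T^{-10}$, and there are at most $T^7$ such uses. The *good event* is the event on which all of them succeed.

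Fix a smooth odd function $\chi$ with $\chi(z)=z$ on $[-1,1]$, $|\chi|\le2$, $|\chi'|\le1$ and $|\chi''|\le2$.

**Reduction to bounded variables.** Put $\Lambda=L\log T$ and replace $b$ by $\Lambda\chi(b/\Lambda)$. By Assumption A.3, the path and the slopes along it are unchanged with probability at least $1-1/T$. The new drift is $\tilde O(1)$ everywhere. It satisfies Assumption A.2 with $3w_i$ in the second inequality.

Next choose $\ell=C\log T$ so that $P(|e_t|>\ell)$ and $E[e_t^2;|e_t|>\ell]$ are at most $T^{-3}$. By independent randomisation, enlarge $\{|e_t|>\ell\}$ to an event of probability exactly $T^{-3}$. The conditional second moment of $e_t$ on this event is at most $\ell^2+1$. On it, replace $e_t$ by the conditional mean plus or minus the conditional standard deviation, with a fair sign. The new errors are i.i.d. with mean zero and variance one, and are $\tilde O(1)$. They all equal the old errors with probability at least $1-T^{-2}$.

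We work with the modified model, and put $\mathcal F_t=\sigma(X_1,e_1,\ldots,e_t)$.

**Notation.** Set $\varepsilon=\sqrt\delta$ and

$$f_t=\varepsilon b(X_t),\quad g_{it}=\delta\,\partial_ib(X_t),\quad h_t=f_t-f_{t-1},\quad d_t=e_t-e_{t-1},$$

with $g_{it}=w_i=0$ for $i\notin[1,q]$. Then $\xi_t=f_t+e_t$. As a function of the past values of $y_t=Y_t/\varepsilon$, the variable $f_t$ has partial derivatives $g_{it}$, and these have Lipschitz constants $3\varepsilon^3w_i$. We have $f_t\lesssim\varepsilon$, $\xi_t\lesssim1$ and $|g_{it}|\le\varepsilon^2w_i$. By Taylor's theorem, for $t\ge q+2$ and for all values of the errors,

$$g_{it}-g_{i,t-1}\lesssim\varepsilon^3w_i,\qquad h_t=\sum_ig_{it}e_{t-i}+\tilde O(\varepsilon^3),\qquad h_t\lesssim\varepsilon^2. \tag{B.1}$$

Since $\delta^{1/8}\le\rho\le1/(5\sqrt L)$ and $T\delta^3\ge\rho^{-6}$, we have $4(m+1)\delta L\le1/2$, $T\ge1/\delta$ and $T/8\le nm\le T$. Moreover,

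$$\frac1{\sqrt{mT}}+\frac{\varepsilon^3}m+\frac{\delta^2}n\lesssim\delta^2\rho^2,\qquad \frac{\varepsilon^2}{\sqrt m}+\varepsilon^3\sqrt m\lesssim\delta\rho. \tag{B.2}$$

Fix $j\ge2$ and drop it from $B_{lj}$, $\bar B_j$, $\Gamma_j$ and $p_j$. Write $B_l=S_l+N_l$, where

$$S_l=\frac1m\sum_{t\in I_l}h_t\xi_{t-j},\qquad N_l=\frac1m\sum_{t\in I_l}d_t\xi_{t-j}.$$

Always $S_l\lesssim\delta$ and $N_l\lesssim1$.

Call a sequence $z_t$ *local* if $Ez_t=0$, $z_t\lesssim1$, and $z_t$ is a function, possibly depending on $t$, of at most four errors at fixed offsets from $t$. The first lemma holds pathwise. This is needed because the slopes are not predictable with respect to the lagged errors that they multiply.

LEMMA B.1. *On the good event,*

$$g_{it}-g_{is}\lesssim w_i\varepsilon^3|t-s|^{1/2}\qquad(q<s,t\le T). \tag{B.3}$$

*Also, for each local sequence used below, all $i$ and $r$, and every interval $J$ in its index set with $J+r\subseteq(q,T]$,*

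$$\sum_{t\in J}g_{i,t+r}z_t\lesssim w_i\big(\varepsilon^2|J|^{1/2}+\varepsilon^3|J|\big). \tag{B.4}$$

*Proof.* Each $z_t$ shares errors with at most 12 other terms. A greedy colouring splits the sequence into 13 families of independent variables. Hoeffding's inequality gives $\sum_{t\in J}z_t\lesssim|J|^{1/2}$ for all intervals $J$.

Taking $z_t=e_t$, we obtain $\|X_t-X_s\|_\infty/\varepsilon\lesssim|t-s|^{1/2}+\varepsilon|t-s|$. This proves (B.3) when $|t-s|\le\varepsilon^{-2}$. For larger distances, use $|g_{it}|\le\varepsilon^2w_i$.

For (B.4), let $G_t=g_{i,t+r}$ and $R(J)=\sum_{t\in J}(G_t-G_{\min J})z_t$. If $J$ is split into consecutive halves $J_1$ and $J_2$, then

$$R(J)-R(J_1)-R(J_2)=(G_{\min J_2}-G_{\min J_1})\sum_{t\in J_2}z_t\lesssim w_i\varepsilon^3|J| .$$

Repeated halving reaches singletons, on which $R$ vanishes, in $\lceil\log_2|J|\rceil$ generations. Each generation contributes $\tilde O(w_i\varepsilon^3|J|)$. The remaining term $G_{\min J}\sum_Jz_t$ is $\tilde O(w_i\varepsilon^2|J|^{1/2})$. ∎

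LEMMA B.2. *On the good event, $S_l-g_{jt}\lesssim\delta\rho$ for $t_l<t\le t_{l+1}$, and $S_l-S_{l+p}\lesssim\delta\rho$.*

*Proof.* By (B.1),

$$S_l=\frac1m\sum_{t\in I_l}g_{jt}+\frac1m\sum_i\sum_{t\in I_l}g_{it}\big(e_{t-i}e_{t-j}-1\{i=j\}\big)+\tilde O(\varepsilon^3).$$

By (B.4), the middle term is $\tilde O(\varepsilon^2m^{-1/2}+\varepsilon^3)$. Now apply (B.3) and (B.2). ∎

The next lemma isolates the effect of feedback.

LEMMA B.3. *For $l\le n-p$, define*

$$V_l=-\frac1{2m^2}\sum_{u\in I_l}\sum_{t\in I_{l+p}}d_u^2\,e_{u-j}\,e_{t-j}\,(g_{t-u+1,t}-g_{t-u,t-1}).$$

*Then $E[N_lS_{l+p}-V_l\mid\mathcal F_{t_l}]\lesssim\varepsilon^3/m$ almost surely.*

*Proof.* Fix $u\in I_l$. Let primes refer to the path obtained by interchanging $e_{u-1}$ and $e_u$. Since $u-1>t_l$, the two paths have the same law given $\mathcal F_{t_l}$. Also $d_u'=-d_u$, and $\xi'_{u-j}=\xi_{u-j}$ because $j\ge2$. Hence

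$$E[d_u\xi_{u-j}S_{l+p}\mid\mathcal F_{t_l}]=-\tfrac12E[d_u\xi_{u-j}(S'_{l+p}-S_{l+p})\mid\mathcal F_{t_l}]. \tag{B.5}$$

The rest of the argument is deterministic and concerns times $t\le t_{l+p+1}$. Put $\alpha_t=f'_t-f_t$, which is zero for $t<u$, and $\Delta_t=\sum_{r\le t}\alpha_r$. Then

$$y'_t-y_t=d_u1\{t=u-1\}+\Delta_t .$$

With $\Phi=\sum_t|\alpha_t|$, it follows that $|\alpha_t|\le\delta(w_{t-u+1}|d_u|+L\Phi)$. At most $4(m+1)$ terms are nonzero, and $4(m+1)\delta L\le1/2$. Summing over $t$ gives

$$|\Delta_t|\le\Phi\le2\delta L|d_u|\lesssim\varepsilon^2 .$$

Taylor's theorem now yields

$$\alpha_t=d_ug_{t-u+1,t}+Q_t+\tilde O(\varepsilon^3w_{t-u+1}+\varepsilon^5),\qquad Q_t=\sum_ig_{it}\Delta_{t-i}.$$

The remainders sum to $\tilde O(\varepsilon^3)$, because $m\varepsilon^2\le1$. Furthermore,

$$Q_t-Q_{t-1}=\sum_i(g_{it}-g_{i,t-1})\Delta_{t-i}+\sum_ig_{i,t-1}\alpha_{t-i}.$$

By (B.1), $\sum_{t\in I_{l+p}}|Q_t-Q_{t-1}|\lesssim m\varepsilon^5+\varepsilon^4\lesssim\varepsilon^3$. Since $h'_t-h_t=\alpha_t-\alpha_{t-1}$, we obtain

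$$\sum_{t\in I_{l+p}}\big|h'_t-h_t-d_u(g_{t-u+1,t}-g_{t-u,t-1})\big|\lesssim\varepsilon^3. \tag{B.6}$$

For $t\in I_{l+p}$, the difference $t-u$ lies in $[2,2m]$ if $p=1$ and in $[2m+4,4m+2]$ if $p=3$. By the choice of $p$, it equals neither $j-1$ nor $j$. Thus $t-j\notin\{u-1,u\}$, and $\xi'_{t-j}-\xi_{t-j}=\alpha_{t-j}$. Consequently

$$\begin{aligned}m(S'_{l+p}-S_{l+p})&=\sum_{t\in I_{l+p}}(h'_t-h_t)\xi_{t-j}+\sum_{t\in I_{l+p}}h'_t\alpha_{t-j}\\&=d_u\sum_{t\in I_{l+p}}(g_{t-u+1,t}-g_{t-u,t-1})e_{t-j}+\tilde O(\varepsilon^3).\end{aligned}$$

Here we used (B.6), $h'_t\lesssim\varepsilon^2$, $\xi_{t-j}-e_{t-j}\lesssim\varepsilon$ and $\sum_iw_i\le L$. The leading term is $\tilde O(\varepsilon^2)$, so replacing $\xi_{u-j}$ by $e_{u-j}$ in (B.5) costs an error of the same order as the remainder. Averaging (B.5) over $u\in I_l$ proves the lemma. ∎

LEMMA B.4. *On the good event, with $\bar S=n^{-1}\sum_lS_l$,*

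$$\Gamma=\frac1n\sum_{l=1}^{n-p}S_lS_{l+p}+\tilde O(\delta^2\rho^2),\qquad \bar B^2=\bar S^2+\tilde O(\delta^2\rho^2).$$

*Proof.* We use $B_lB_{l+p}=S_lS_{l+p}+B_lN_{l+p}+N_lS_{l+p}$.

Since $\xi_{t-j}$ is $\mathcal F_{t-2}$-measurable, both $e_t\xi_{t-j}$ and $e_{t-1}\xi_{t-j}$ are martingale difference sequences. Azuma's inequality gives $N_l\lesssim m^{-1/2}$ and $\bar B-\bar S\lesssim T^{-1/2}$. Hence

$$\bar B^2-\bar S^2\lesssim\delta T^{-1/2}+T^{-1}\lesssim(mT)^{-1/2},$$

and the second assertion follows from (B.2).

We also have $B_l\lesssim m^{-1/2}$. Let $\tilde B_l$ be $B_l$ truncated at this bound. It is $\mathcal F_{t_{l+1}}$-measurable. Therefore $\sum_l\tilde B_lN_{l+p}$ is a difference of two martingales, each with at most $nm$ increments of size $\tilde O(m^{-3/2})$. It follows that

$$n^{-1}\sum_lB_lN_{l+p}\lesssim(mT)^{-1/2}. \tag{B.7}$$

The variable $N_lS_{l+p}-V_l$ is $\mathcal F_{t_{l+p+1}}$-measurable and is $\tilde O(\delta)$. Centre it by its conditional mean given $\mathcal F_{t_l}$, and apply Azuma's inequality in each residue class of $l$ modulo 4. By Lemma B.3,

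$$n^{-1}\sum_l(N_lS_{l+p}-V_l)\lesssim\frac{\varepsilon^3}m+\frac\delta{\sqrt n}\lesssim\frac{\varepsilon^3}m+\frac1{\sqrt{mT}}. \tag{B.8}$$

It remains to sum the $V_l$. For $2\le r\le4m+2$ and $q<u\le T-r$, set

$$z_u^{(r)}=d_u^2\,e_{u-j}\,e_{u+r-j}\,1\{u\in I_l\text{ and }u+r\in I_{l+p}\text{ for some }l\le n-p\}.$$

The index $u-j$ differs from $u-1$, $u$ and $u+r-j$. Thus $z^{(r)}$ has mean zero and is local. By (B.4) and $T\ge\varepsilon^{-2}$,

$$\sum_lV_l=-\frac1{2m^2}\sum_r\sum_u(g_{r+1,u+r}-g_{r,u+r-1})z_u^{(r)}\lesssim\frac{\varepsilon^3T}{m^2}.$$

So $n^{-1}\sum_lV_l\lesssim\varepsilon^3/m$. Together with (B.7), (B.8) and (B.2), this proves the first assertion. ∎

*Proof of Theorem 2.1.* Since $2xy=x^2+y^2-(x-y)^2$, Lemma B.2 gives

$$\frac1n\sum_{l=1}^{n-p}S_lS_{l+p}=\frac1n\sum_{l=1}^nS_l^2+\tilde O(\delta^2\rho^2+\delta^2/n).$$

Use Lemma B.4, (B.2) and the inequality $|\sqrt{x_+}-\sqrt y|\le\sqrt{|x-y|}$ for $y\ge0$. It follows that $\delta\hat\theta_j$ and $\delta\hat v_j$ are within $\tilde O(\delta\rho)$ of the root mean square and the standard deviation of $S_1,\ldots,S_n$.

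Both functionals are 1-Lipschitz for the maximum norm. Repeat each $S_l$ exactly $m+1$ times and apply Lemma B.2. This replaces the $S_l$ by the values $g_{jt}$, $q<t\le t_{n+1}$, at a cost of $\tilde O(\delta\rho)$. Adding the at most $m$ remaining times changes the mean square and the variance by $\tilde O(\delta^2/n)$. This proves the bound for every $j$. The total failure probability is at most $T^{-1}+T^{-2}+T^{-3}\le2/T$. ∎

*Proof of Corollary 2.1.* This follows from Theorem 2.1 and Cases I–III. ∎

## APPENDIX C

This appendix proves Theorems 2.2 and 2.3. Here $C$ denotes absolute constants. Let $k=\lceil C_0\log T\rceil$, with $C_0$ a sufficiently large absolute constant; $\delta_0$ is chosen afterwards. The errors are standard normal. The initial values are a Gaussian random walk with $Y_{1-q}=0$ and step variance $\delta$.

A smooth drift gives a model in $\mathcal P$ if $\sup|b|\le1$ and

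$$\|b\|:=\sum_i\sup|\partial_ib|+\sum_{i,i'}\sup|\partial_i\partial_{i'}b|\le1.$$

Let $\eta:\mathbb R\to[0,1]$ be smooth and 1-periodic. Take it to vanish near the integers and to equal one at distance at least $k^{-2}$ from them, with $|\eta'|\le Ck^2$ and $|\eta''|\le Ck^4$. Given lags $\ell_1<\cdots<\ell_k$ and a side length $\sigma\le1$, put

$$\operatorname{cell}(x)=(\lfloor x_{\ell_i}/\sigma\rfloor)_{i\le k},\qquad U(x)=\prod_{i=1}^k\eta(x_{\ell_i}/\sigma).$$

Multiplying $U$ by a function of the cell preserves smoothness. We write $r\sim t$ if $X_r$ and $X_t$ lie in the same cell.

Except in the proof of Theorem 2.3(ii), we work under the conditions of Theorem 2.2. We take a number $\rho_*\in[\delta^{1/8},1]$ and set

$$\sigma=\rho_*k^{-2},\quad a=\rho_*k^{-10},\quad M=\lceil100\sigma^2/\delta\rceil,\quad \ell_i=(i+1)M,\quad j=M+1.$$

Since $k=O(\log(1/\delta))$, we have $\sigma\ge k^3\sqrt\delta$, $M\delta\le101\sigma^2$ and $(k+2)M\le1/\delta\le q$.

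LEMMA C.1. *For any drift with $|b|\le1$, each of the following events has probability at most $0.01$:*

(a) *$|\xi_t|>k$ for some $2-q\le t\le T$;*

(b) *$r\sim t$ for some $1\le r<t-M$ and $t\le T$;*

(c) *$U(X_t)\ne1$, for a given $1\le t\le T$.*

*Proof.* Part (a) is a Gaussian tail bound.

Over $M$ steps, $Y/\sigma$ changes by a normal variable of variance at least 100, independent of the past, plus a drift term of modulus at most $101k^{-2}$. Modulo one, the normal variable has density at most 2. So each of the $k$ factors of $U(X_t)$ differs from one with probability at most $Ck^{-2}$. This gives (c).

For (b), fix $r<t-M$ and examine $Y_{t-\ell_i}$ in the order $i=k,\ldots,1$. At time $t-\ell_i-M$, the value $Y_{r-\ell_i}$ and all earlier comparisons are known. The conditional probability that $|Y_{t-\ell_i}-Y_{r-\ell_i}|<\sigma$ is at most $1/2$. Hence $P(r\sim t)\le2^{-k}$, and $T^22^{-k}\le0.01$. ∎

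LEMMA C.2. *Let $F$ be the mixture of $N(\mu,1)$ and $N(-\mu,1)$ with weights $(1\pm\tanh H)/2$. If $|\nu|\le|\mu|\le1$, the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}\{N(\nu,1)\,\|\,F\}\le\tfrac12(\nu-\mu\tanh H)^2+C\mu^4 .$$

*Proof.* With $\psi=\log\cosh$ and $Z\sim N(\nu,1)$, the divergence equals

$$\tfrac12(\nu^2+\mu^2)-E\{\psi(H+\mu Z)-\psi(H)\}.$$

Expand $\psi$ to third order at $H$. We have $\psi'=\tanh$ and $\psi''=1-\tanh^2$, and the next two derivatives are bounded. The result follows from $EZ=\nu$, $EZ^2=1+\nu^2$, $|EZ^3|\le4|\mu|$ and $EZ^4\le C$. ∎

*Proof of Theorem 2.2.* Take $\rho_*=\min(1,\rho)$.

**The alternatives.** Attach independent fair signs $\omega$ to the cells, and let

$$b_\omega(x)=a\sigma\,\chi\Big(\frac{x_j-x_{j+1}}\sigma\Big)\,\omega_{\operatorname{cell}(x)}\,U(x).$$

This function depends on $k+2$ coordinates, is bounded by $2a\sigma$, and each differentiation costs a factor at most $Ck^2/\sigma$. Hence $\|b_\omega\|\le Ck^6a/\sigma\le1$.

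If $|\xi_{t-j}|\le k$ and $U(X_t)=1$, then $|\partial_jb_\omega(X_t)|=a$. By Lemma C.1 and Markov's inequality, this occurs for at least a quarter of the times $q<t\le T$ with probability at least $0.95$. Thus, for every $\omega$,

$$P_\omega(\theta_j\ge a/2)\ge0.95. \tag{C.1}$$

Let $\bar P$ be the mixture of the laws $P_\omega$. Write $\sqrt\delta\,b_\omega(X_t)=\omega_{\operatorname{cell}(X_t)}\mu_t$. By Bayes' formula, the law of $\xi_t$ given the past under $\bar P$ is the law $F$ of Lemma C.2, with $\mu=\mu_t$ and

$$H=H_t=\sum_{1\le r<t,\ r\sim t}\mu_r\xi_r .$$

When $|\xi_{t-j}|\le k$, we have $\mu_t=\delta a\,\xi_{t-j}U(X_t)$ and $|\mu_t|\le\bar\mu:=\delta ak$.

**A comparison principle.** We shall find a model $P_0\in\mathcal P$ with $\theta_j\le a/10$ that is close to $\bar P$. Let $G_t$ be events determined by the data before time $t$. Suppose that on $G_t$ the divergence from the conditional law of $\xi_t$ under $P_0$ to that under $\bar P$ is at most a constant $\gamma_t$. Then the total variation distance satisfies

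$$\mathrm{TV}(P_0,\bar P)\le P_0\Big(\bigcup_tG_t^c\Big)+\Big(\tfrac12\sum_t\gamma_t\Big)^{1/2}. \tag{C.2}$$

To see this, consider the process that follows $P_0$ until some $G_t$ fails and follows the conditional laws of $\bar P$ thereafter. Compare it with $P_0$ by coupling, and with $\bar P$ by the chain rule and Pinsker's inequality.

In both cases below, $G_t$ requires that $|\xi_r|\le k$ for all $r<t$, and that there is no $r\sim t$ with $1\le r<t-M$.

**The case $T\le\delta^{-15/4}$.** Here $T\delta^3\rho_*^6\le1$. Let $P_0$ have $b=0$, and add to $G_t$ the requirement $|H_t|\le k\sqrt M\bar\mu$.

For $t-M\le r<t$, the coefficients $\mu_r1\{r\sim t\}$ are known at time $t-M-1$. The corresponding part of $H_t$ is therefore conditionally normal under $P_0$, with variance at most $M\bar\mu^2$ when the earlier $|\xi_r|$ are at most $k$. A Gaussian tail bound and Lemma C.1 give $P_0(\bigcup_tG_t^c)\le0.03$. By Lemma C.2 with $\nu=0$,

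$$\sum_t\gamma_t\le CTMk^2\bar\mu^4\le CT\delta^3\rho_*^6k^{-38}\le Ck^{-38}.$$

**The case $\delta^{-15/4}<T\le\delta^{-9/2}$.** Here $\rho_*=\delta^{1/8}$. We take as drift a smooth version of the linearised posterior mean. Put

$$\zeta_i(x)=k\chi\Big(\frac{x_i-x_{i+1}}{k\sqrt\delta}\Big),\qquad x^{(r)}=(x_{r+1},x_{r+2},\ldots,x_q),$$

and let $P_0$ have drift

$$b_0(x)=\delta^{3/2}a^2\sum_{r=1}^M\zeta_j(x)\,\zeta_{j+r}(x)\,\zeta_r(x)\,U(x)\,U(x^{(r)})\,1\{\operatorname{cell}(x)=\operatorname{cell}(x^{(r)})\}.$$

Only lags up to $(k+2)M\le q$ occur. Each summand is smooth, depends on at most $2k+6$ coordinates, and has derivatives of order $i=0,1,2$ bounded by $Ck^3\delta^{-i/2}$. Hence $\sup|b_0|\le1$, and

$$\|b_0\|\le Ck^5M\delta^{1/2}a^2\le Ck^{-19}\rho_*^4\delta^{-1/2}\le1. \tag{C.3}$$

Inequality (C.3) is the source of the exponent $1/8$. Every first derivative of $b_0$ is bounded by $Ck^3M\delta a^2\le a/10$. Thus $P_0\in\mathcal P$ and $\theta_j\le a/10$.

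Lemma C.1 gives $P_0(\bigcup_tG_t^c)\le0.02$. On $G_t$ we have $\zeta_i(X_t)=\xi_{t-i}$. The conditional mean of $\xi_t$ under $P_0$ is then $\mu_tH_t^\circ$, where

$$H_t^\circ=\sum_{t-M\le r<t,\ r\sim t}\mu_r\xi_r,\qquad |H_t^\circ|\le Mk\bar\mu\le\rho_*^3 .$$

For $t>M$ we have $H_t^\circ=H_t$ on $G_t$. Apply Lemma C.2, using $|H-\tanh H|\le|H|^3$ for $t>M$ and the bound $C\bar\mu^2$ for $t\le M$. Since $\bar\mu=\delta^{9/8}k^{-9}$,

$$\sum_t\gamma_t\le CM\bar\mu^2+CT(\bar\mu^2\rho_*^{18}+\bar\mu^4)\le Ck^{-18}(1+T\delta^{9/2})\le Ck^{-18}.$$

**Conclusion.** In both cases (C.2) gives $\mathrm{TV}(P_0,\bar P)\le0.1$. Suppose that an estimator had error less than $a/5$ with probability at least $3/4$ throughout $\mathcal P$. By (C.1), the event $\{\tilde\theta_j>3a/10\}$ would have probability at least $0.7$ under $\bar P$. It would have probability at most $0.25$ under $P_0$, a contradiction.

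In the first case $P_0$ has $b=0$, and the same argument applies to the event that lag $j$ is selected. Choosing $c$ so that $r_*\le a/5$ completes the proof. ∎

*Proof of Theorem 2.3.* (i) Take $\rho_*=1$ and $b_\omega=a\sigma\,\omega_{\operatorname{cell}}\,U$ with independent fair signs. These models lie in $\mathcal P$ as before. Now $\mu_t=\sqrt\delta\,a\sigma U(X_t)$, so $|\mu_t|\le\bar\mu:=\sqrt\delta\,a\sigma$. Given all the data, the sign of a cell has mean $\tanh H$, where $H$ is the sum of $\mu_r\xi_r$ over the visits to that cell.

Outside event (b) of Lemma C.1, all these visits lie in $[t-M,t]$, where $t$ is the last one. For each fixed $t$, the coefficients $\mu_r1\{r\sim t\}$ with $t-M\le r\le t$ are known at time $t-M-1$. A Gaussian tail bound and a union bound over $t$ show that, with probability at least $0.98$, every cell has

$$|H|\le k\sqrt{M+1}\,\bar\mu+(M+1)\bar\mu^2\le\tfrac12 .$$

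Each sign then has posterior variance at least $3/4$. By Lemma C.1(c), the Bayes risk for each $b_\omega(X_t)$ is at least $a^2\sigma^2/2=k^{-24}/2$.

(ii) Take instead $\sigma=\sqrt\delta$, $a=\sigma k^{-7}$ and $\ell_i=i+2$, with $q\ge k+3$. Attach independent uniform phases $\omega\in[0,2\pi)$ to the cells, and compare

$$b^0_\omega(x)=a\sigma\cos(\omega_{\operatorname{cell}(x)})U(x),\qquad b^1_\omega(x)=a\sigma\cos(x_2/\sigma+\omega_{\operatorname{cell}(x)})U(x).$$

Both have norm at most $Ck^6a/\sigma\le1$.

Given $\omega$ and the past, $Y_t/\sigma$ is normal with variance one. The argument of Lemma C.1, with single steps, gives $P(r\sim t)\le(2\pi)^{-k/2}$ for all $1\le r<t$, and $P\{U(X_t)\ne1\}\le0.01$. So, with probability at least $0.99$, no cell is visited twice.

On a first visit, the argument of the cosine is uniform modulo $2\pi$ given the past, under either mixture. The two mixture densities therefore agree on paths without repeated cells. Their total variation distance is at most $0.01$.

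Under $b^0_\omega$ we have $\theta_2=0$. Under the second mixture, $|\partial_2b^1_\omega(X_t)|\ge a/100$ with probability at least $0.97$ for each $t$. By Markov's inequality, $\theta_2\ge a/200$ with probability at least $0.96$. The testing argument used above, with threshold $a/400$, finishes the proof. ∎
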